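\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PS}{\mathcal{P}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\HS}{\mathcal{H}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\ep}{\epsilon}
\newcommand{\lb}{\langle}
\newcommand{\rb}{\rangle}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dv}{\operatorname{div}}
\allowdisplaybreaks

\title{Entropy-Regularized GANs with a Deep Flow Generator\\ and a Slow Discriminator Follow Maximum-Likelihood Training}
\author{Claude}
\date{Autonomous unpublished manuscript}

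\begin{document}
\maketitle

\begin{abstract}
Early stopping is known to reconcile memorization with generalization for convex models such as the bias-potential (energy-based) model. For generative adversarial networks, the analogous estimates were obtained by replacing the generator with a density function. This paper keeps the generator. We consider an infinitely deep and wide residual flow with random feature blocks and trainable gates, initialized at the identity. All layers are trained by simultaneous gradient descent-ascent, in continuous time, on an adversarial loss with an entropy term. We prove that if the discriminator starts at zero and learns slowly, then the generated distribution stays close in KL divergence to the maximum-likelihood trajectory of the bias-potential model. For smooth, bounded discriminator networks and data with finite second moment, this holds on finite horizons as the learning rate tends to zero. When both players use a specified family of random Fourier features, it holds for all time and every data distribution, with dimension-free constants. In this second setting, a target whose potential has bounded RKHS norm is learned from $n$ samples to KL error $O(n^{-1/2})$ in training time $O(n^{7/2})$, no better dimension-free error rate is possible, and further training memorizes the samples. The main tool is a lower bound on the generator's gradient that is independent of the size of its weights.
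\end{abstract}

\tableofcontents

\section{Introduction}

A model can represent a probability distribution by reweighting a base distribution or by transporting it. In the framework of Yang \cite{yang}, reweighting leads to the bias-potential model, whose loss is convex in the potential. Transport without a prescribed coupling leads to the \emph{free generators}, which include the generative adversarial networks (GAN) \cite{goodfellow}. The training of the bias-potential model is well understood: the trajectory first comes close to the hidden target $P_*$, at a rate free from the curse of dimensionality, and then turns towards the empirical distribution $P_*^{(n)}$. For the GAN, three questions are left open in \cite{yang}.

\textbf{1. Training.}
The loss is not convex in the generator, and the min-max dynamics can oscillate or collapse. The results of \cite[Section 7]{yang} concern critical points and one-dimensional examples. Can the whole trajectory of a deep generator be controlled?

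\textbf{2. Memorization.}
Universal convergence, the ability to converge to any given distribution, is shown in \cite[Section 5.2]{yang} for a simplified GAN in which a density function is trained directly. Does it survive when the density has to be produced by a generator?

\textbf{3. Generalization.}
The early-stopping estimate of \cite{yangGAN} and \cite[Section 6.3]{yang} relies on the same simplification. It is suggested in \cite[Section 8]{yang} that good generalization should not depend on the distribution representation. Is this so for a trained deep generator?

\vspace{0.5em}
We answer these questions for a GAN with an entropy term and a slowly trained discriminator, by showing that its trajectory follows that of the bias-potential model. The generator is a gated residual flow of infinite depth and width, started from the identity. The discriminator starts from zero, and training is in continuous time. Specifically,
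\begin{enumerate}
\item The squared gradient of the generator dominates the cube of a Stein discrepancy, however large the weights become (Theorem \ref{thm:landscape}).

\item The generated distribution $P_t$ stays close in KL divergence to the bias-potential model trained by maximum likelihood. For smooth, bounded discriminator networks, this is a limit theorem on finite horizons (Theorem \ref{thm:general}). For the Fourier features of Assumption \ref{as:fourier}, it is an explicit, dimension-free bound for all time (Theorem \ref{thm:main}).

\item With these Fourier features and a suitable learning rate of order $1/t$, $P_t$ converges weakly to any data distribution, outside a set of times of finite logarithmic measure. On a finite sample, all of its mass eventually concentrates near the data points (Theorem \ref{thm:memorization}).

\item With the same features, if the potential of $P_*$ has RKHS norm at most $R$, then with high probability
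\begin{equation*}
\KL(P_T\|P_*)\lesssim \frac{1+R^2}{\sqrt n}\quad\text{at a time}\quad T\le e^{C(1+R)}n^{7/2},
\end{equation*}
in every dimension (Theorem \ref{thm:generalization}). No estimator has a better dimension-free rate in $n$ (Proposition \ref{prop:lower}).
\end{enumerate}

Section \ref{sec:framework} defines the models. Section \ref{sec:training} states the main theorems, and Sections \ref{sec:memorization} and \ref{sec:generalization} apply them to memorization and generalization. Section \ref{sec:discussion} discusses their limitations. The proofs are collected in Section \ref{sec:proofs}.

\vspace{0.5em}
The related works fall into four groups.

\textbf{GANs and energy-based models}:
It is well known that an adversarial loss with an entropy term is a variational form of the likelihood \cite{kim,finn,daiZ}; see \cite{daidu} for a recent review. The closest model to ours is that of Dai et al.\ \cite{daiB}, who pair a kernel discriminator with a transport sampler and study the consistency of the resulting estimator. This duality concerns the optimal generator. Our concern is whether gradient descent keeps a non-convex generator near that optimum.

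\textbf{Min-max dynamics}:
Convergence of GAN training is known near equilibria \cite{nagarajan,mescheder} and for special generators, such as linear or one-layer maps \cite{feizi,lei}. Without a parametrized generator, Chizat et al.\ \cite{chizat} prove global convergence of the Wasserstein gradient flow of the Coulomb discrepancy, and local convergence for smoother kernels. Another approach replaces the generator by Langevin particles \cite{domingo}. For such dynamics Lu \cite{lu} proves global convergence of two-time-scale descent-ascent. Like Lu, we follow the KL divergence from one player to its best response. His argument dissipates it through a log-Sobolev inequality, and no such inequality is available for our generator.

\textbf{Deep residual networks}:
For supervised learning, convergence is known when the initial loss is small relative to the conditioning of the network \cite{barboni1,barboni2}. Other results assume that the weights converge \cite{ding}, or conclude convergence to a critical point \cite{isobe}. In finite-dimensional control, lower bounds on the differential of the endpoint map go back to Sussmann's continuation method \cite{sussmann}, and Gassiat and Suciu \cite{gassiat} use them to prove convergence of gradient flows. Theorem \ref{thm:landscape} is a bound of this type on the space of distributions. It uses the link between KL divergence and the kernel Stein discrepancy \cite{liu,gorham}, as well as the balancedness of homogeneous parametrizations \cite{du}.

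\textbf{Generalization ability}:
The early-stopping bounds of Yang and E are $O(n^{-1/4})$ in KL divergence for the bias-potential model \cite{yangBP}, and $O(n^{-1/6})$ in $W_2$ for the GAN without a generator \cite{yangGAN}. They use ReLU features on a cube. Statistical rates for flows, such as those of \cite{marzouk}, concern global minimizers and do not address training.

\section{Framework}
\label{sec:framework}

The base distribution is the unit Gaussian $\prob=\N(0,I)$ on $\R^d$. We write $\PS(\R^d)$ for the probability measures and $\PS_2(\R^d)$ for those with finite second moment. The data distribution $\nu\in\PS(\R^d)$ may be the target $P_*$ or the empirical distribution $P_*^{(n)}$ of $n$ i.i.d.\ samples. Training time is $t$, depth is $\tau\in[0,1]$, and $|\cdot|$ is the Euclidean or operator norm.

\subsection{Function representation}

Let $\HS$ be the space of random feature functions
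\begin{equation*}
f(\x)=\E_{\rho(\w,b)}\big[a(\w,b)\,\sigma(\w\cdot\x+b)\big],
\end{equation*}
where the norm $\|f\|$ is the least $\|a\|_{L^2(\rho)}$ among all representations. It is the reproducing kernel Hilbert space (RKHS) of $k(\x,\x')=\E_\rho[\sigma(\w\cdot\x+b)\sigma(\w\cdot\x'+b)]$. Vector-valued coefficients give the space $\HS^d$ of vector fields. For a finite signed measure $\mu$, let $k*\mu=\int k(\cdot,\x)d\mu(\x)$, so that $\|k*\mu\|=\sup_{\|f\|\le1}\int f d\mu$.

The following assumption is in force throughout.

\begin{assumption}
\label{as:smooth}
The activation $\sigma$ is $C^3$, the functions $\sigma,\sigma',\sigma'',\sigma'''$ are bounded, and $\E_\rho|\w|^6<\infty$.
\end{assumption}

The letter $C$ denotes constants that depend only on these bounds. The quantitative results use a particular choice of features.

\begin{assumption}[Fourier features]
\label{as:fourier}
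The activation is $\sigma=\sqrt2\cos$, and $b$ is uniform on $[0,2\pi]$ and independent of $\w$. Given a random scale $\lambda$, we have $\w\sim\N(0,\lambda I/d)$. With probability $1/2$ the scale is $\lambda=0$, and otherwise it has density $p(\lambda)\propto\lambda^{-1/2}(1+\lambda)^{-4}$ on $(0,\infty)$.
\end{assumption}

In this case $k(\x,\x')=\E\, e^{-\lambda|\x-\x'|^2/2d}$ is a mixture of Gaussian kernels, and $\|f\|_\infty\le\|f\|$. Since $\E|\w|^6\le15\,\E\lambda^3<\infty$, the constants $C$ are then absolute.

\subsection{Distribution representation and loss}

\textbf{1. Potential.}
A bounded potential $V$ defines the distribution $Q_V$ and the negative log-likelihood $L$,
\begin{equation*}
Q_V=\frac{1}{Z_V}e^{-V}\prob,\qquad Z_V=\int e^{-V}d\prob,\qquad L(V)=\int V d\nu+\log Z_V .
\end{equation*}
This is the bias-potential model.

\textbf{2. Free generator.}
The parameter $\theta=(\gamma_\tau,U_\tau)_{\tau\in[0,1]}$ is a continuous path in $\R\times\HS^d$. It consists of a residual block $U_\tau$ and a scalar gate $\gamma_\tau$ at each depth; such gates are used, for instance, in \cite{rezero}. Define
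\begin{equation*}
G_\theta(\x_0)=\x_1,\qquad \frac{d}{d\tau}\x_\tau=F_\tau(\x_\tau),\qquad F_\tau=\gamma_\tau U_\tau,\qquad P_\theta=G_\theta\#\prob .
\end{equation*}
The adversarial problem is
\begin{equation}
\label{eq:gan}
\min_\theta\max_D\ \LL(\theta,D),\qquad \LL(\theta,D)=\int D\,d(P_\theta-\nu)+\KL(P_\theta\|\prob).
\end{equation}
The entropy term is computed by change of variables, as for normalizing flows:
\begin{equation}
\label{eq:entropy}
\KL(P_\theta\|\prob)=\E_{\x_0\sim\prob}\Big[\frac{|\x_1|^2-|\x_0|^2}{2}-\int_0^1\dv F_\tau(\x_\tau)d\tau\Big].
\end{equation}
The two losses are related by the familiar identity
\begin{equation}
\label{eq:duality}
\LL(\theta,D)=\KL(P_\theta\|Q_D)-L(D).
\end{equation}

\subsection{Training rule}

The two players move simultaneously, and neither is constrained nor subject to weight decay. The generator follows the gradient for the inner product of $L^2([0,1],\R\times\HS^d)$,
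\begin{equation}
\label{eq:trainG}
\frac{d}{dt}\theta_t=-\nabla_\theta\LL(\theta_t,D_t),\qquad (\gamma_\tau,U_\tau)\big|_{t=0}=(1,0).
\end{equation}
We write $P_t=P_{\theta_t}$. Unless stated otherwise, the discriminator lies in $\HS$ and performs gradient ascent with a continuous learning rate $\eta_t>0$,
\begin{equation}
\label{eq:trainD}
\frac{d}{dt}D_t=\eta_t\,k*(P_t-\nu),\qquad D_0=0 .
\end{equation}
We compare it with the gradient flow of the bias-potential model,
\begin{equation}
\label{eq:trainV}
\frac{d}{ds}V_s=-\nabla L(V_s)=k*(Q_{V_s}-\nu),\qquad V_0=0,
\end{equation}
at the time $s(t)=\int_0^t\eta_u du$. Well-posedness is checked in Section \ref{sec:gradient}, where we also see that training preserves the relation
\begin{equation}
\label{eq:balance}
\gamma_\tau^2=1+\|U_\tau\|^2\quad\text{for all }\tau .
\end{equation}

\begin{remark}[Weight of the entropy]
\normalfont
The entropy term in (\ref{eq:gan}) may carry any weight $\beta>0$. The substitutions $D\to D/\beta$, $t\to\beta t$ and $\eta\to\eta/\beta^2$ reduce that case to $\beta=1$.
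\end{remark}

\section{Training}
\label{sec:training}

\subsection{Landscape}

Let $P\in\PS_2(\R^d)$, and let $D$ be a $C^2$ function that is bounded together with its first two derivatives. The Stein discrepancy between $P$ and $Q_D$ is
\begin{equation*}
S(P,D)=\sup_{v\in\HS^d,\ \|v\|\le1}\int\big[(\x+\nabla D)\cdot v-\dv v\big]dP .
\end{equation*}
It is the rate at which $\KL(P\|Q_D)$ could be decreased by appending one new layer. The next result shows that the existing layers already achieve a decrease.

\begin{theorem}
\label{thm:landscape}
For every such $D$ and every $\theta$ that satisfies (\ref{eq:balance}),
\begin{equation*}
S(P_\theta,D)^3\le C\big(1+\|\nabla D\|_\infty+\KL(P_\theta\|\prob)\big)\,\|\nabla_\theta\LL(\theta,D)\|_{L^2}^2 .
\end{equation*}
\end{theorem}

Neither $\|\theta\|$ nor the Lipschitz constant of $G_\theta$ appears in the prefactor, so the generator need not stay near its initialization. For Fourier features, the Stein discrepancy in turn controls everything that the discriminator can see.

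\begin{proposition}
\label{prop:stein}
Given Assumption \ref{as:fourier}, for all $P\in\PS_2(\R^d)$ and $D\in\HS$,
\begin{equation*}
\|k*(P-Q_D)\|\le e^{C(1+\|D\|)}S(P,D).
\end{equation*}
\end{proposition}

\subsection{Random feature discriminator}

The following is our main result.

\begin{theorem}
\label{thm:main}
There is an absolute constant $C_0\ge1$ with the following property. Given Assumption \ref{as:fourier}, take any dimension $d$, any $\nu\in\PS(\R^d)$ and any learning rate $\eta_t$, and define
\begin{equation}
\label{eq:Delta}
\Delta(t)=\int_0^t\eta_u^{3/2}\,e^{C_0(1+\|V_{s(u)}\|)}du .
\end{equation}
Then the dynamics (\ref{eq:trainG}, \ref{eq:trainD}) has a unique global solution, and whenever $\Delta(t)\le1$,
\begin{equation}
\label{eq:main}
\KL\big(P_t\,\big\|\,Q_{V_{s(t)}}\big)+\|D_t-V_{s(t)}\|\le\Delta(t).
\end{equation}
\end{theorem}

The quantity $\Delta$ depends only on the learning rate and on the convex flow (\ref{eq:trainV}). Since the exponent $3/2$ exceeds $1$, it can stay small while $s(t)\to\infty$. Indeed, suppose that $\|V_s\|\le B_0+B_1s$ for all $s$, and choose
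\begin{equation}
\label{eq:schedule}
\eta_t=\frac{s_0}{t_0+t},\qquad s_0=\frac{1}{4C_0B_1},\qquad\text{so that}\quad s(t)=s_0\log\Big(1+\frac{t}{t_0}\Big).
\end{equation}
Then
\begin{equation}
\label{eq:Deltabound}
\Delta(\infty)\le e^{C_0(1+B_0)}\int_0^\infty\Big(\frac{s_0}{t_0+u}\Big)^{3/2}\Big(1+\frac{u}{t_0}\Big)^{1/4}du=\frac{4s_0^{3/2}e^{C_0(1+B_0)}}{\sqrt{t_0}} .
\end{equation}
The choice $B_0=0$, $B_1=2$ is valid for every $\nu$, and gives $\Delta(\infty)\le e^{C_0}/\sqrt{t_0}$. Hence, for $t_0\ge e^{2C_0}$, a single schedule keeps the two models close for all time, for all data and in all dimensions. By Pinsker's inequality, they assign the same mass to every set up to $\sqrt{\Delta/2}$. In particular, the GAN cannot drop a mode to which the bias-potential model gives more than this mass.

The mechanism is as follows. Theorem \ref{thm:landscape} does not bound $\KL(P_t\|Q_{D_t})$, because $S$ hardly detects rapid oscillations of the density. However, this divergence starts at zero and can only be increased by the motion of the discriminator, at the rate $\int\partial_tD_t\,d(P_t-Q_{D_t})$. That rate is a weak quantity, and Proposition \ref{prop:stein} controls it. The argument is analogous to the bound of lag by dissipated work in thermodynamics \cite{jarzynski}.

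The gates are needed only for speed. Without them, a slower schedule gives the same conclusion.

\begin{proposition}[Frozen gates]
\label{prop:frozen}
Given Assumption \ref{as:fourier}, fix $\gamma_\tau\equiv1$ and train only $U_\tau$. Then Theorem \ref{thm:main} holds with $\eta_u^{3/2}$ replaced by $\eta_u^{4/3}(1+u)^{1/3}$ in (\ref{eq:Delta}). The schedule $\eta_t=[8C_0(1+t)(t_0+\log(1+t))]^{-1}$ gives $s(\infty)=\infty$ and $\Delta(\infty)\le Ct_0^{-1/3}$ for every $\nu$.
\end{proposition}

\subsection{Neural network discriminator}

The phenomenon depends neither on Fourier features nor on the convexity of the likelihood.

\begin{assumption}
\label{as:network}
The discriminator $D_\omega(\x)$ is $C^2$ in $(\omega,\x)\in\R^m\times\R^d$, and $D_{\omega_0}\equiv0$ at initialization. For each bounded set of parameters there is a constant $B$ such that $|\partial_\omega^i\partial_\x^jD_\omega(\x)|\le B(1+|\x|)^i$ whenever $i+j\le2$.
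\end{assumption}

This covers any finite feedforward network with sigmoid or $\tanh$ activation, with all weights trainable and with a linear output layer initialized at zero.

\begin{theorem}
\label{thm:general}
Given Assumption \ref{as:network}, suppose that $\sigma$ is not constant, that $\rho$ has full support in $\R^{d+1}$, and that $\nu\in\PS_2(\R^d)$. Let $\bar\omega_s$ solve $\frac{d}{ds}\bar\omega_s=-\nabla_\omega L(D_{\bar\omega_s})$ on a finite interval $[0,s_*]$, with $\bar\omega_0=\omega_0$. Train the GAN by (\ref{eq:trainG}) and $\frac{d}{dt}\omega_t=\eta\nabla_\omega\LL(\theta_t,D_{\omega_t})$. Then the solution exists on $[0,s_*/\eta]$ for all small $\eta$, and
\begin{equation*}
\lim_{\eta\to0}\ \sup_{t\le s_*/\eta}\Big[\KL\big(P_t\,\big\|\,Q_{D_{\bar\omega_{\eta t}}}\big)+|\omega_t-\bar\omega_{\eta t}|\Big]=0 .
\end{equation*}
\end{theorem}

\section{Memorization}
\label{sec:memorization}

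One might expect the entropy term to bias the GAN towards $\prob$, and so to prevent memorization. This does not happen, because the discriminator is unconstrained.

\begin{theorem}[Universal convergence]
\label{thm:memorization}
Given Assumption \ref{as:fourier}, let $\nu\in\PS(\R^d)$ be arbitrary, and let the learning rate satisfy $s(\infty)=\infty$ and $\Delta(\infty)\le1$.
\begin{enumerate}
\item There is a set of times $I$ with $\int_I\eta_tdt<\infty$ such that $P_t\to\nu$ weakly as $t\to\infty$ outside $I$.
\item Every sequence $t_j\to\infty$ has a subsequence along which $P_{t_j}$ converges weakly, and every such limit $P_\infty$ satisfies $\KL(P_\infty\|\nu)\le\Delta(\infty)$.
\item If $\nu=P_*^{(n)}$, then $\lim_{t\to\infty}P_t(O)=1$ for every open set $O$ that contains the samples.
\end{enumerate}
\end{theorem}

For the schedule (\ref{eq:schedule}), the set $I$ has finite logarithmic measure. The last two statements have no exceptional set. In particular, if $\nu$ has no atoms, then no limit point has an atom, so mode collapse in the sense of \cite[Section 7.3]{yang} does not occur even asymptotically.

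\section{Generalization Error}
\label{sec:generalization}

Before it memorizes the samples, the trajectory passes close to the hidden target.

\begin{theorem}
\label{thm:generalization}
Given Assumption \ref{as:fourier}, let $P_*=Q_{V_*}$ with $\|V_*\|\le R$. Fix $\delta\in(0,1)$ and assume that
\begin{equation*}
\ep:=\frac{1+\sqrt{2\log(1/\delta)}}{\sqrt n}\le1 .
\end{equation*}
Train the GAN on $\nu=P_*^{(n)}$ with
\begin{equation*}
\eta_t=\frac{s_0}{t_0+t},\qquad s_0=\frac{1}{8C_0\ep},\qquad t_0=\frac{e^{2C_0(1+3R)}}{\ep^{7}} .
\end{equation*}
With probability at least $1-\delta$ over the samples, $\Delta(\infty)\le\ep^2$, and for all $t>0$,
\begin{equation}
\label{eq:generalization}
\frac{e^{-2R}}{2}\,W_2^2(P_t,P_*)\le\KL(P_t\|P_*)\le\frac{5R^2}{s(t)}+\big(1+7s(t)\big)\ep^2 .
\end{equation}
In particular, $\KL(P_t\|P_*)\le C\ep\,\big(R^2+\log(1+t/t_0)\big)$ for all $t\ge t_0$.
\end{theorem}

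Stopping at $t_0$ gives an error of $O(n^{-1/2})$ in KL divergence and $O(n^{-1/4})$ in $W_2$. The bound concerns the generator at that time, without averaging, and neither the bound nor the time depends on $d$. The stopping time need not be precise, as the bound deteriorates only logarithmically afterwards. Since $\Delta(\infty)\le1$, Theorem \ref{thm:memorization} applies to the same trajectory. A standard testing argument shows that the rate in $n$ cannot be improved uniformly in $d$.

\begin{proposition}
\label{prop:lower}
Given Assumption \ref{as:fourier}, there is an absolute constant $c>0$ such that for every $n$ the following holds in some dimension $d\asymp\sqrt n$. For every estimator $\widehat P$ based on $n$ samples, there is a target $P_*=Q_{V_*}$ with $\|V_*\|\le1$ such that, with probability at least $1/8$,
\begin{equation*}
2e^2\,\KL(\widehat P\|P_*)\ge W_2^2(\widehat P,P_*)\ge\frac{c}{\sqrt n} .
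\end{equation*}
\end{proposition}

\section{Discussion}
\label{sec:discussion}

The bias-potential model and the GAN differ in both distribution representation and loss type. In the regime studied here, they nevertheless have nearly the same training trajectory. The discriminator selects the path in the space of distributions, and its implicit regularization is responsible for generalization. The depth of the generator allows it to follow that path.

Several questions are not settled by our results.
\begin{itemize}
\item Other regimes: The proofs need a positive entropy weight, an invertible generator and a slow discriminator. They say nothing about the unregularized GAN, or about the common practice of training the discriminator faster.

\item Discretization: We work with infinite width and depth, exact expectations over $\prob$, and continuous time. The polynomial training time in Theorem \ref{thm:generalization} is not a bound on computational cost.

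\item Constants: The training time is exponential in $R$, and we do not claim that the power $n^{7/2}$ is optimal.

\item Last iterate: We do not know whether the set $I$ in Theorem \ref{thm:memorization} can be removed.
\end{itemize}

\section{Proofs}
\label{sec:proofs}

We often use the entropy inequality $\int f dP\le\KL(P\|Q)+\log\int e^fdQ$, and the change of reference
\begin{equation}
\label{eq:reference}
\KL(P\|Q_{V'})-\KL(P\|Q_V)=\int(V'-V)dP+\log\frac{Z_{V'}}{Z_V}\le2\|V'-V\|_\infty .
\end{equation}

\subsection{Gradient and energy identity}
\label{sec:gradient}

If $v\in\HS^d$ has coefficient $a$, then $\dv v=\E_\rho[(a\cdot\w)\sigma'(\w\cdot\x+b)]$. The Cauchy--Schwarz inequality gives, with no factor of $d$,
\begin{equation}
\label{eq:bounds}
\|\nabla^jv\|_\infty\le C\|v\|\quad(0\le j\le3),\qquad\|\nabla^j\dv v\|_\infty\le C\|v\|\quad(0\le j\le2).
\end{equation}
Let $\x_\tau$ be the flow started from $\x_0\sim\prob$, let $J_{\tau,\tau'}=\partial\x_{\tau'}/\partial\x_\tau$, and set $\Phi=D+|\x|^2/2$. By (\ref{eq:entropy}), up to terms that do not involve $\theta$, the loss is $\E[\Phi(\x_1)-\int_0^1\dv F_\tau(\x_\tau)d\tau]$. A perturbation $(v_\tau)$ of $(F_\tau)$ displaces $\x_{\tau'}$ by $\int_0^{\tau'}J_{\tau,\tau'}v_\tau(\x_\tau)d\tau$ to first order. The first variation of the loss is therefore $\int_0^1\lb m_\tau,v_\tau\rb d\tau$, where $m_\tau\in\HS^d$ is defined by
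\begin{equation}
\label{eq:momentum}
\lb m_\tau,v\rb=\E\Big[\nabla\Phi(\x_1)\cdot J_{\tau,1}v(\x_\tau)-\dv v(\x_\tau)-\int_\tau^1\nabla\dv F_{\tau'}(\x_{\tau'})\cdot J_{\tau,\tau'}v(\x_\tau)d\tau'\Big].
\end{equation}
In particular, $\|m_1\|=S(P_\theta,D)$. The dynamics (\ref{eq:trainG}) reads
\begin{equation}
\label{eq:layers}
\partial_tU_\tau=-\gamma_\tau m_\tau,\qquad\partial_t\gamma_\tau=-\lb U_\tau,m_\tau\rb .
\end{equation}
Thus $\gamma_\tau^2-\|U_\tau\|^2$ is constant in $t$, which proves (\ref{eq:balance}).

Define
\begin{equation*}
K_t=\KL(P_t\|Q_{D_t}),\qquad A_t=\|\nabla_\theta\LL(\theta_t,D_t)\|_{L^2}^2 .
\end{equation*}
By (\ref{eq:duality}), the motion of $\theta$ contributes $-A_t$ to $\frac{d}{dt}K_t$. The contribution of the discriminator follows from (\ref{eq:reference}). Since $K_0=0$,
\begin{equation}
\label{eq:energy}
K_t+\int_0^tA_udu=\int_0^t\!\!\int\partial_uD_u\,d(P_u-Q_{D_u})\,du .
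\end{equation}

We now check well-posedness. By (\ref{eq:bounds}) and Gr\"onwall's inequality, $\x_\tau-\x_0$ and $J_{\tau,\tau'}$ are bounded in terms of $\int_0^1\|F_\tau\|d\tau$. They are Lipschitz in $F$ on bounded sets, uniformly in $\x_0$. The integrands that define the dynamics, and their Lipschitz constants, grow at most quadratically in $\x_0$. Hence the right side of the dynamics is Lipschitz on bounded sets, with the supremum norm in $\tau$ for $\theta$, and a unique local solution exists.

Suppose that, on a finite time interval, the discriminator's parameter is bounded and $\int A_tdt<\infty$. Then $\theta_t$ is bounded in $L^2$, so $\int_0^1\|F_\tau\|d\tau$ is bounded, and so is $\sup_\tau\|m_\tau\|$. Given $m_\tau$, the system (\ref{eq:layers}) is linear, so $\theta_t$ is bounded in the supremum norm and the solution continues. For (\ref{eq:trainD}) both conditions always hold, by $\|\partial_tD_t\|\le C\eta_t$ and (\ref{eq:energy}).

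\subsection{Landscape}

\begin{proof}[Proof of Theorem \ref{thm:landscape}]
Let $\ell(\tau)=\int_\tau^1\|F_{\tau'}\|d\tau'$, $S=\|m_1\|$ and $\Lambda=C(1+\|\nabla D\|_\infty+\KL(P_\theta\|\prob))$. We claim that, for $C$ large enough,
\begin{equation}
\label{eq:window}
S\le\Lambda,\qquad\text{and}\qquad\|m_\tau-m_1\|\le\Lambda\,\ell(\tau)\quad\text{whenever }\ell(\tau)\le1 .
\end{equation}
The entropy inequality, applied to the projection of $\x_1$ on a unit vector, gives
\begin{equation}
\label{eq:moment}
\E|\x_1\cdot a|\le M|a|\quad\text{for all }a\in\R^d,\qquad M=\KL(P_\theta\|\prob)+2 .
\end{equation}
Fix $v\in\HS^d$ with a coefficient $a$ such that $\|a\|_{L^2(\rho)}\le1$. Then $\E|\x_1\cdot v(\x_1)|\le C\,\E_\rho\E|\x_1\cdot a|\le CM$. Together with (\ref{eq:bounds}), this gives $S\le\Lambda$.

Now let $\ell=\ell(\tau)\le1$. Along every trajectory, $|\x_1-\x_\tau|\le C\ell$, and the vectors $h_{\tau'}=J_{\tau,\tau'}v(\x_\tau)$ satisfy $|h_{\tau'}|\le C$ for $\tau'\ge\tau$. By (\ref{eq:momentum}),
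\begin{equation*}
\lb m_\tau-m_1,v\rb=\E\big[\nabla\Phi(\x_1)\cdot\zeta\big]+\E\big[\dv v(\x_1)-\dv v(\x_\tau)\big]-\E\int_\tau^1\nabla\dv F_{\tau'}(\x_{\tau'})\cdot h_{\tau'}d\tau',
\end{equation*}
where
\begin{equation*}
\zeta=h_1-v(\x_1)=v(\x_\tau)-v(\x_1)+\int_\tau^1\nabla F_{\tau'}(\x_{\tau'})h_{\tau'}d\tau' .
\end{equation*}
By (\ref{eq:bounds}), the last two expectations are at most $C\ell$ in absolute value, and $|\zeta|\le C\ell$. This handles $\nabla D\cdot\zeta$. For $\x_1\cdot\zeta$, let $a_{\tau'}$ be the least-norm coefficient of $F_{\tau'}$. The feature representation gives
\begin{equation*}
|\x_1\cdot\zeta|\le C\ell\,\E_\rho\big[|\x_1\cdot a|\,|\w|\big]+C\int_\tau^1\E_\rho\big[|\x_1\cdot a_{\tau'}|\,|\w|\big]d\tau' .
\end{equation*}
The coefficients do not depend on the trajectory, so (\ref{eq:moment}) yields $\E|\x_1\cdot\zeta|\le CM\ell$. This proves (\ref{eq:window}).

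Define $y(\tau)=\int_\tau^1\gamma_{\tau'}^2d\tau'$. By (\ref{eq:balance}), $\gamma_\tau^2\ge\max(1,\|F_\tau\|)$. Hence $y\ge\ell$, and $y$ takes every value in $[0,1]\supseteq[0,S/\Lambda]$. Where $y\le S/\Lambda$, we have $\|m_\tau\|\ge S-\Lambda y$. Changing variables from $\tau$ to $y$,
\begin{equation*}
\|\nabla_\theta\LL\|_{L^2}^2\ge\int_0^1\gamma_\tau^2\|m_\tau\|^2d\tau\ge\int_0^{S/\Lambda}(S-\Lambda y)^2dy=\frac{S^3}{3\Lambda} .\qedhere
\end{equation*}
\end{proof}

Given Assumption \ref{as:fourier}, we also write $\rho$ for the law of $\w$. Since $k(\x,\x')=\int e^{i\w\cdot(\x-\x')}d\rho$, the space $\HS$ consists of the real functions
\begin{equation*}
f(\x)=\int\hat f(\w)e^{i\w\cdot\x}d\rho(\w),\qquad\|f\|=\|\hat f\|_{L^2(\rho)}<\infty .
\end{equation*}

\begin{lemma}
\label{lem:algebra}
Given Assumption \ref{as:fourier}, we have $\|1\|=\sqrt2$ and $\|fg\|\le C\|f\|\|g\|$ for all $f,g\in\HS$. Moreover, for each $f\in\HS$ there is $u\in\HS^d$ with
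\begin{equation*}
\x\cdot u-\dv u=f-\int f d\prob,\qquad\|u\|\le2\|f\| .
\end{equation*}
\end{lemma}

\begin{proof}
The first claim holds because $\rho(\{0\})=1/2$. For the others we use the following observation. Let $\mu$ be a probability measure and let $T$ be a map into $\R^d$ with $T\#\mu\le B\rho$. Then for every $\psi\in L^2(\mu)$,
\begin{equation}
\label{eq:transfer}
\Big\|\int\psi\,e^{iT\cdot\x}d\mu\Big\|\le\sqrt B\,\|\psi\|_{L^2(\mu)},
\end{equation}
since the coefficient of this function is $\E_\mu[\psi\,|\,T=\w]\,\frac{dT\#\mu}{d\rho}(\w)$.

The density $p$ is decreasing, so $p*p(\lambda)\le2p(\lambda/2)\le Cp(\lambda)$. Variances add under convolution, and therefore $\rho*\rho\le C\rho$. The product bound follows from (\ref{eq:transfer}) with $\mu=\rho\times\rho$ and $T(\w,\w')=\w+\w'$.

For the last claim, we take the Ornstein--Uhlenbeck solution of Stein's equation \cite{barbour},
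\begin{equation*}
u=\int_0^1u_q\,dq,\qquad u_q(\x)=\int i\w\,\hat f(\w)\,e^{iq\w\cdot\x-(1-q^2)|\w|^2/2}d\rho(\w).
\end{equation*}
Direct differentiation shows that
\begin{equation*}
\x\cdot u_q-\dv u_q=\frac{d}{dq}\int\hat f(\w)\,e^{iq\w\cdot\x-(1-q^2)|\w|^2/2}d\rho(\w),
\end{equation*}
and integrating in $q$ gives the equation. Since $q^{-2}p(\lambda/q^2)\le q^{-1}p(\lambda)$ for $0<q\le1$, the law of $q\w$ is at most $\rho/q$. Also, $|\w|e^{-(1-q^2)|\w|^2/2}\le(e(1-q))^{-1/2}$. By (\ref{eq:transfer}),
\begin{equation*}
\|u\|\le\|f\|\int_0^1\frac{dq}{\sqrt{e\,q(1-q)}}=\frac{\pi}{\sqrt e}\|f\|\le2\|f\| .\qedhere
\end{equation*}
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:stein}]
Lemma \ref{lem:algebra} and the exponential series give $\|e^{\pm D}\|\le Ce^{C\|D\|}$. Let $\|\phi\|\le1$ and set $f=(\phi-\int\phi\,dQ_D)e^{-D}$, so that $\int f d\prob=0$. Let $u$ be the corresponding solution from Lemma \ref{lem:algebra}, and set $v=e^Du$. Then $\|v\|\le e^{C(1+\|D\|)}$ and
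\begin{equation*}
(\x+\nabla D)\cdot v-\dv v=e^D(\x\cdot u-\dv u)=\phi-\int\phi\,dQ_D .
\end{equation*}
Integrate against $P$ and take the supremum over $\phi$.
\end{proof}

\subsection{Training trajectory}

Given Assumption \ref{as:fourier}, the loss $L$ is smooth on $\HS$. Its gradient $\nabla L(V)=k*(\nu-Q_V)$ has norm at most $2$. Its Hessian is the form $f\mapsto\operatorname{Var}_{Q_V}(f)\in[0,\|f\|^2]$. Thus $L$ is convex, $\nabla L$ is $1$-Lipschitz, and $\|\nabla L\|$ is non-increasing along every gradient flow of $L$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Global existence was shown in Section \ref{sec:gradient}. Define
\begin{equation*}
r_t=\|k*(P_t-Q_{D_t})\|,\qquad E_t=\int_0^t\eta_ur_u\,du .
\end{equation*}
Since $\|\partial_tD_t\|\le2\eta_t$, the identity (\ref{eq:energy}) gives
\begin{equation}
\label{eq:work}
K_t+\int_0^tA_udu\le2E_t .
\end{equation}
The discriminator satisfies $\partial_tD_t=-\eta_t\nabla L(D_t)+\eta_t\,k*(P_t-Q_{D_t})$. Since $\nabla L$ is monotone, for any gradient flow $W_s$ of $L$ and any $t_1\le t$,
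\begin{equation}
\label{eq:shadow}
\|D_t-W_{s(t)}\|\le\|D_{t_1}-W_{s(t_1)}\|+E_t-E_{t_1} .
\end{equation}
In particular, $\|D_t-V_{s(t)}\|\le E_t$.

Fix $t$ with $\Delta(t)\le1$, and let $t'\le t$ be the largest time with $E_{t'}\le1$. For $u\le t'$ we have $\|D_u\|\le1+\|V_{s(u)}\|$. By (\ref{eq:reference}) and (\ref{eq:work}), we also have $\KL(P_u\|\prob)\le2+2\|D_u\|$. Proposition \ref{prop:stein} and Theorem \ref{thm:landscape} now give
\begin{equation*}
r_u\le\kappa_uA_u^{1/3},\qquad\kappa_u=e^{C(1+\|V_{s(u)}\|)} .
\end{equation*}
By H\"older's inequality and (\ref{eq:work}),
\begin{equation*}
E_{t'}\le\Big(\int_0^{t'}(\eta_u\kappa_u)^{3/2}du\Big)^{2/3}(2E_{t'})^{1/3} .
\end{equation*}
Hence, if $C_0$ is large enough,
\begin{equation}
\label{eq:E}
E_{t'}\le\sqrt2\int_0^{t'}(\eta_u\kappa_u)^{3/2}du\le\frac{\Delta(t')}{5}<1 .
\end{equation}
By continuity, $t'=t$. Finally, (\ref{eq:reference}) bounds the left side of (\ref{eq:main}) by $K_t+3\|D_t-V_{s(t)}\|\le5E_t\le\Delta(t)$.
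\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:frozen}]
Now $\partial_tF_\tau=-m_\tau$ and $A=\int_0^1\|m_\tau\|^2d\tau$. Well-posedness and the estimates (\ref{eq:window}), (\ref{eq:work}) and (\ref{eq:shadow}) are unchanged. With $N^2=1+\|F\|_{L^2}^2$ we have $\ell(\tau)\le N\sqrt{1-\tau}$, and so
\begin{equation*}
A\ge\int_0^{(S/\Lambda N)^2}\big(S-\Lambda N\sqrt y\big)^2dy=\frac{S^4}{6\Lambda^2N^2} .
\end{equation*}
At any time $u$ with $E_u\le1$, we have $\|F\|_{L^2}^2\le u\int_0^uA\le2u$. Therefore $r_u\le\kappa_u\big((1+u)A_u\big)^{1/4}$. H\"older's inequality replaces (\ref{eq:E}) by
\begin{equation*}
E_{t'}\le2^{1/3}\int_0^{t'}(\eta_u\kappa_u)^{4/3}(1+u)^{1/3}du,
\end{equation*}
and we conclude as before, taking $C_0$ large enough for both cases. For the stated schedule, put $y=\log(1+t)$, so that $s=\log(1+y/t_0)/(8C_0)$. Since $\|V_s\|\le2s$,
\begin{equation*}
\Delta(\infty)\le C\int_0^\infty(t_0+y)^{-4/3}(1+y/t_0)^{1/4}dy\le Ct_0^{-1/3} .\qedhere
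\end{equation*}
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
In this proof, $c$ denotes constants that may depend on everything except $\eta$ and the accuracy $\ep$ introduced below. Let $\Omega$ be a closed ball that contains the unit neighborhood of the path $\bar\omega$. We work on the maximal initial subinterval of $[0,s_*/\eta]$ on which the solution exists, $K_t\le1$ and $|\omega_t-\bar\omega_{\eta t}|\le1$. By (\ref{eq:reference}), the pair $(P_t,\omega_t)$ then lies in
\begin{equation*}
\mathcal K=\{P:\KL(P\|\prob)\le c\}\times\Omega .
\end{equation*}
This set is compact for the weak topology, and second moments are bounded on it. Thus integrals of continuous functions of $(\omega,\x)$ with linear growth in $\x$ are continuous on $\mathcal K$. In particular,
\begin{equation*}
\mathbf e(P,\omega)=\int\nabla_\omega D_\omega\,d(P-Q_{D_\omega})
\end{equation*}
is continuous. Moreover, $S(P,D_\omega)$ is the $L^2(\rho)$ norm of
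\begin{equation*}
\psi(\w,b)=\int\big[(\x+\nabla D_\omega)\,\sigma(\w\cdot\x+b)-\w\,\sigma'(\w\cdot\x+b)\big]dP(\x),
\end{equation*}
so it is lower semicontinuous on $\mathcal K$ by Fatou's lemma.

We claim that $S=0$ implies $\mathbf e=0$. The argument follows Hornik \cite{hornik}. If $S=0$, then $\psi\equiv0$, because $\psi$ is continuous and $\rho$ has full support. Fix $\w$, let $\varphi$ be the standard Gaussian density on $\R$, and define the integrable function
\begin{equation*}
f(y)=\int\big[(\x+\nabla D_\omega)\,\varphi(y+\w\cdot\x)-\w\,\varphi'(y+\w\cdot\x)\big]dP(\x).
\end{equation*}
Then $f*\sigma=\varphi*\psi(\w,\cdot)=0$. By \cite[Theorem 9.3]{rudin}, if $f\in L^1$, $\sigma\in L^\infty$ and $f*\sigma=0$, then the Fourier transform of $f$ vanishes on the support of the Fourier transform of $\sigma$. That support contains some $\xi\ne0$, since $\sigma$ is bounded and not constant. Hence
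\begin{equation*}
\int(\x+\nabla D_\omega-i\xi\w)\,e^{i\xi\w\cdot\x}dP(\x)=0\quad\text{for all }\w .
\end{equation*}
This says that $\nabla P+(\x+\nabla D_\omega)P=0$ in the sense of distributions. Therefore $P=Q_{D_\omega}$, which proves the claim.

Fix $\ep>0$. By compactness, $S$ has a positive lower bound on $\mathcal K\cap\{|\mathbf e|\ge\ep\}$. Since $\mathbf e$ is bounded, Theorem \ref{thm:landscape} gives a constant $c_\ep$, independent of $\eta$, such that $\mathbf e_t=\mathbf e(P_t,\omega_t)$ satisfies
\begin{equation*}
|\mathbf e_t|\le\ep+c_\ep A_t .
\end{equation*}
Set $E_t=\eta\int_0^t|\mathbf e_u|du$. We have $\frac{d}{dt}\omega_t=-\eta\nabla_\omega L(D_{\omega_t})+\eta\,\mathbf e_t$, which has norm at most $c\eta$. So (\ref{eq:energy}) gives $K_t+\int_0^tA_udu\le cE_t$, and consequently $E_t\le s_*\ep+\eta\,c_\ep c\,E_t$. For small $\eta$, this yields $E_t\le2s_*\ep$ and $K_t\le c\ep$.

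By Assumption \ref{as:network} and $\nu\in\PS_2(\R^d)$, the gradient $\nabla_\omega L(D_\omega)$ is Lipschitz on $\Omega$. Gr\"onwall's inequality gives $|\omega_t-\bar\omega_{\eta t}|\le c\ep$. For small $\ep$, these bounds and the continuation criterion of Section \ref{sec:gradient} show that the maximal interval is all of $[0,s_*/\eta]$. Finally, $|D_{\omega_t}-D_{\bar\omega_{\eta t}}|\le c\ep(1+|\x|)$, so the equality in (\ref{eq:reference}) gives $\KL(P_t\|Q_{D_{\bar\omega_{\eta t}}})\le c\ep$.
\end{proof}

\subsection{Memorization}

Given Assumption \ref{as:fourier}, $\|k*(P-\nu)\|$ is the $L^2(\rho)$ distance between the characteristic functions of $P$ and $\nu$. It metrizes weak convergence in $\PS(\R^d)$. One direction is dominated convergence. For the other, $\rho$ has a positive density away from the origin, so along subsequences the characteristic functions converge almost everywhere. Testing against Schwartz functions then gives vague convergence to the probability measure $\nu$, and hence weak convergence.

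\begin{lemma}
\label{lem:universal}
Given Assumption \ref{as:fourier}, for every $\nu\in\PS(\R^d)$ and every gradient flow $W_s$ of $L$ in $\HS$, we have $\|\nabla L(W_s)\|\to0$. Equivalently, $Q_{W_s}\to\nu$ weakly.
\end{lemma}

\begin{proof}
Fix $\ep>0$. By truncating and mollifying $\nu$, we find $\nu'$ with $\|k*(\nu'-\nu)\|\le\ep$ and $\KL(\nu'\|\prob)<\infty$. The entropy inequality gives $L(V)\ge-\ep\|V\|-\KL(\nu'\|\prob)$ for all $V\in\HS$. Let $Y_s=\int_0^s\|\nabla L(W_{s'})\|^2ds'=L(W_0)-L(W_s)$. Since $\|W_s-W_0\|\le\sqrt{sY_s}$, we obtain $Y_s\le\ep\sqrt{sY_s}+O(1)$. Hence $\limsup_{s\to\infty}Y_s/s\le\ep^2$. By monotonicity, $\|\nabla L(W_s)\|^2\le Y_s/s$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:memorization}]
By (\ref{eq:E}), $E_\infty<\infty$. Apply (\ref{eq:shadow}) to the gradient flow that passes through $D_{t_1}$ at time $s(t_1)$. Lemma \ref{lem:universal} gives $\limsup_t\|\nabla L(D_t)\|\le E_\infty-E_{t_1}$. Letting $t_1\to\infty$, we get $\|k*(Q_{D_t}-\nu)\|\to0$.

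Choose $T_j\uparrow\infty$ with $E_\infty-E_{T_j}\le4^{-j}$, and let $I=\bigcup_{j\ge1}\{t\in[T_j,T_{j+1}):r_t>2^{-j}\}$. Then $\int_I\eta_tdt\le\sum_j2^{-j}$, and $r_t\to0$ outside $I$. This proves the first statement.

For the second, $Q_j=Q_{V_{s(t_j)}}$ converges weakly to $\nu$, and $\KL(P_{t_j}\|Q_j)\le\Delta(\infty)\le1$. The entropy inequality gives $P_{t_j}(X)\le(1+\log2)/\log(1/Q_j(X))$ for all measurable sets $X$, so the sequence $P_{t_j}$ is tight. The bound on its limits follows from the joint lower semicontinuity of $\KL$.

If $\nu=P_*^{(n)}$, then every limit is supported on the samples. The third statement follows from the portmanteau theorem.
\end{proof}

\subsection{Generalization error}

\begin{proof}[Proof of Theorem \ref{thm:generalization}]
The random variable $\|k*(P_*^{(n)}-P_*)\|$ has mean at most $n^{-1/2}$, and changes by at most $2/n$ when one sample is replaced. By McDiarmid's inequality, it is at most $\ep$ with probability at least $1-\delta$. We work on this event, on which $\|\nabla L(V_*)\|\le\ep$.

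We first estimate $V_s$ by the classical argument for convex gradient flows \cite{brezis}. Let $y_s=\|V_s-V_*\|$ and $g_s=\|\nabla L(V_s)\|$. By convexity and the monotonicity of $g_s$,
\begin{equation*}
\frac{d}{ds}\Big[\frac{y_s^2}{2}+s\big(L(V_s)-L(V_*)\big)+\frac{s^2g_s^2}{2}\Big]=L(V_s)-L(V_*)-\lb\nabla L(V_s),V_s-V_*\rb+\frac{s^2}{2}\frac{d}{ds}g_s^2\le0 .
\end{equation*}
Convexity also gives $L(V_s)-L(V_*)\ge-\ep y_s$. Hence
\begin{equation*}
(y_s-s\ep)^2+s^2g_s^2\le N_s^2,\qquad N_s=\sqrt{R^2+s^2\ep^2} .
\end{equation*}
It follows that $y_s\le2N_s$ and $g_s+\ep\le2N_s/s$. Therefore $\|V_s\|\le3R+2\ep s$, and
\begin{equation*}
\KL(Q_{V_s}\|P_*)+\KL(P_*\|Q_{V_s})=\int(V_s-V_*)\,d(P_*-Q_{V_s})\le y_s(g_s+\ep)\le\frac{4N_s^2}{s} .
\end{equation*}

The learning rate is (\ref{eq:schedule}) with $B_0=3R$ and $B_1=2\ep$, so (\ref{eq:Deltabound}) gives $\Delta(\infty)\le\ep^2$. Let $s=s(t)$. By Theorem \ref{thm:main} and Pinsker's inequality,
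\begin{align*}
\KL(P_t\|P_*)&=\KL(P_t\|Q_{V_s})+\KL(Q_{V_s}\|P_*)+\int(V_*-V_s)\,d(P_t-Q_{V_s})\\
&\le\ep^2+\frac{4N_s^2}{s}+2\sqrt2\,N_s\ep\ \le\ \ep^2+\frac{5N_s^2}{s}+2s\ep^2 .
\end{align*}
This is the upper bound in (\ref{eq:generalization}).

Since $\|V_*\|_\infty\le R$, the perturbation lemma of Holley and Stroock \cite{holley} shows that $P_*$ satisfies the log-Sobolev inequality with $e^{2R}$ times the Gaussian constant. The theorem of Otto and Villani \cite{otto} then gives
\begin{equation}
\label{eq:talagrand}
W_2^2(P,P_*)\le2e^{2R}\,\KL(P\|P_*)\quad\text{for all }P,
\end{equation}
which is the remaining inequality.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
For $\xi\in\{\pm1\}^d$, define
\begin{equation*}
V_\xi(\x)=\frac{\E_\rho[(\xi\cdot\w)\sin(\w\cdot\x)]}{\sqrt{\E\lambda}}=\frac{\xi\cdot\x}{d}\,h\Big(\frac{|\x|^2}{d}\Big),\qquad h(y)=\frac{\E[\lambda e^{-\lambda y/2}]}{\sqrt{\E\lambda}} .
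\end{equation*}
Then $\|V_\xi\|=1$, and $h$ is positive, decreasing and bounded. By rotation invariance, $Z=Z_{V_\xi}\in[e^{-1},e]$ does not depend on $\xi$, and $Q_{V_\xi}$ has mean $-\alpha\xi$ for a scalar $\alpha$ that does not depend on $\xi$. Since $V_\xi$ is odd and has the sign of $\xi\cdot\x$,
\begin{equation*}
\alpha d=\frac1Z\,\E_\prob\big[(\xi\cdot\x)\sinh V_\xi\big]\ge\frac1e\,\E_\prob\big[(\xi\cdot\x)V_\xi\big]=\frac1e\,\E_\prob\Big[\frac{|\x|^2}{d}\,h\Big(\frac{|\x|^2}{d}\Big)\Big]\ge c_1
\end{equation*}
for an absolute constant $c_1>0$. If $\xi$ and $\xi'$ differ in one coordinate, then
\begin{equation*}
\KL(Q_{V_\xi}\|Q_{V_{\xi'}})\le\frac1Z\,\E_\prob\big[(V_{\xi'}-V_\xi)(e^{-V_\xi}-e^{-V_{\xi'}})\big]\le e^2\,\E_\prob(V_\xi-V_{\xi'})^2\le\frac{C_1}{d^2}
\end{equation*}
for an absolute constant $C_1$. Take $d=\lceil\sqrt{2C_1n}\rceil$. By Pinsker's inequality, the laws of $n$ samples under $\xi$ and $\xi'$ are within total variation distance $1/2$.

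Draw $\xi$ uniformly, and estimate $\xi_i$ by minus the sign of the $i$-th coordinate of the mean of $\widehat P$. (If $\widehat P$ has no mean, its $W_2$ error is infinite and we guess arbitrarily.) By the total variation bound, each sign is wrong with probability at least $1/4$. Hence at least $d/8$ signs are wrong with probability at least $1/8$, and this remains true for some fixed $\xi$. Since $W_2$ dominates the distance between the means, on that event
\begin{equation*}
W_2^2(\widehat P,Q_{V_\xi})\ge\frac{\alpha^2d}{8}\ge\frac{c_1^2}{8d}\ge\frac{c}{\sqrt n} .
\end{equation*}
The bound on $\KL$ follows from (\ref{eq:talagrand}).
\end{proof}

\end{document}
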